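# A Fibonacci Law for the Breakdown Point of Blockwise Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Robust Estimator (ARE) of Li et al. (2026a) reduces each block of data to a robust center and returns the median of the centers. Both stages are robust, yet an adversary who knows the blocks needs only about a quarter of the observations to break it. We ask how much robustness is possible when each block is reduced to $d$ numbers, and we give the exact answer. For an even number of blocks, each holding $m$ points of $\mathbb R^p$, and for $d\ge p$, the highest breakdown point over all continuous equivariant summaries and all aggregation rules is
$$
\frac12-\frac1{2m}\left\lfloor \frac{m}{F_{d-p+4}-1}\right\rfloor ,
$$
where $F_j$ is the $j$th Fibonacci number. An explicit estimator with a piecewise linear summary attains this value without knowing the scale of the data. The converse uses the Borsuk–Ulam theorem and is almost unchanged without equivariance. For scalar data and large blocks, the optimal values are $1/4,\ 3/8,\ 3/7,\ 11/24,\dots$. They approach $1/2$ exponentially fast, whereas every approximate-median method retains a gap of order $1/d$.

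## 1. Introduction

Many robust estimators work in two stages: they summarize disjoint blocks of observations and then aggregate the summaries. Median-of-means is the standard example. Li et al. (2026a), who need a robust center for reinforcement learning rewards, point out that one outlier in each of half the blocks defeats it. Their estimator ARE therefore uses a robust M-estimator within each block.

This repair has a limit. An adversary can corrupt half of the points in half of the blocks and leave the rest untouched. More generally, the breakdown points of composed estimators multiply under mild conditions (Tang & Phillips, 2016). The loss arises because the aggregator cannot tell a unanimous block from a narrowly divided one.

A natural remedy is to let each block report more. Quantiles are the obvious candidates, but they close the gap to $1/2$ slowly. We determine the best possible use of $d$ numbers per block. To our knowledge, this trade-off has not been studied before. Our contributions are:

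- We find the optimal finite-sample breakdown point for every block size, data dimension and summary length, and every even number of blocks. For an odd number $k$ of blocks, our bounds differ by at most $1/(2k)$.
- We construct an optimal estimator, the Fibonacci Voting Estimator (FVE). Below breakdown, its distance from the clean data is at most a universal constant times their diameter.
- We prove a converse for arbitrary continuous summaries, in which $F_{d-p+4}-1$ is replaced by $F_{d-p+4}$, up to a term $2/k$.
- We show that rank-based and monotone estimators need exponentially longer summaries for the same breakdown point.

## 2. Methodology

In this section, we define the class of estimators and the measure of robustness.

### 2.1 Blockwise Estimators

A sample $X$ consists of $n=km$ points of $\mathbb R^p$, divided into fixed blocks $B_1,\dots,B_k$ of size $m$. A **$d$-number estimator** has the form
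$$
\theta(X)=\Gamma\big(T(B_1),\dots,T(B_k)\big)\in\mathbb R^p ,
$$
where the summary $T:(\mathbb R^p)^m\to\mathbb R^d$ is continuous and the aggregator $\Gamma$ is arbitrary. Continuity prevents a block from encoding all its data in the digits of one number.

We call $T$ **equivariant** if
$$
T(x)=T(y)\ \Longrightarrow\ T(v-x)=T(v-y)\qquad\text{for all }v\in\mathbb R^p,
$$
where $v-x=(v-x_1,\dots,v-x_m)$. Any list of the usual location and scale statistics has this property. So do symmetric sets of quantiles and the moments up to a given order.

### 2.2 Breakdown Point

All distances are in the maximum norm. A box is a product of compact intervals, possibly degenerate. We write $|I|$ for the diameter of a box $I$, and $N_x(I)$ for the number of points of $x$ in $I$.

**Definition 2.1.** An estimator $\theta$ *resists $b$ outliers* if there is a nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ such that
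$$
\operatorname{dist}(\theta(X),I)\le\varphi(|I|)
$$
for every sample $X$ and every box $I$ with $N_X(I)\ge n-b$. The breakdown point is $\mathrm{BP}(\theta)=b^*/n$, where $b^*$ is the smallest integer $b\ge0$ that $\theta$ does not resist.

For translation equivariant estimators, this is the notion of resistance used by Tang & Phillips (2016). It is the replacement breakdown point of Donoho & Huber (1983), taken uniformly over bounded sets of clean samples. The adversary may use the partition into blocks.

Throughout, $F_1=F_2=1$, $d\ge p$, and
$$
t=d-p,\qquad e=\left\lfloor \frac{m}{F_{t+4}-1}\right\rfloor .
$$

## 3. Fibonacci Voting Estimator

Each block reports a center in $\mathbb R^p$ and $t$ further numbers. These numbers determine how strongly the block supports its center at each scale. Put
$$
a=e+1,\qquad Q_j=a(F_{j+2}-1)\quad(j\ge-1),\qquad M=Q_t+a .
$$
Then $Q_{-1}=Q_0=0$, and
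$$
Q_j=Q_{j-1}+Q_{j-2}+a\quad(j\ge1),\qquad m<Q_{t+2}=Q_{t-1}+2M. \tag{1}
$$

**Radii.** For a block $x$, let $\mu^0$ be its coordinatewise median, with the midpoint convention. Let $D_1\ge\dots\ge D_m$ be the sorted distances $\|x_i-\mu^0\|$, and set $D_i=0$ for $i>m$. Starting from $r_0=\infty$, define for $j=1,\dots,t$
$$
r_j=\min\{D_{Q_j},\,r_{j-1}/8\},\qquad
\tau_j=r_j+\sum_{i>Q_j}\min\{(D_i-r_j)_+,\,r_j\}. \tag{2}
$$
If $D_{Q_j}$ is much smaller than the previous radius, then $\tau_j$ reports this new scale. Otherwise the scale $r_j=r_{j-1}/8$ is already known, and $\tau_j$ reports a smoothed count of the points beyond it. Thus a single continuous number supplies whichever of the two is needed.

**Center.** If $t=0$, set $\mu=\mu^0$. Otherwise put $R=8r_t$. For every $M$-element set $S\subset\{1,\dots,m\}$, let $\omega_S=\max_{i\in S}\|x_i-\mu^0\|$. Let $W_S$ be the smallest box containing $\{x_i:i\in S\}$, enlarged on every side by $(4\omega_S-2R)_+$. Define $\mu$ as the coordinatewise projection of $\mu^0$ onto $\bigcap_S W_S$, with $\mu=\mu^0$ if $M>m$. Lemma C.1 shows that the intersection is nonempty.

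The summary is $T(x)=(\mu,\tau_1,\dots,\tau_t)\in\mathbb R^d$.

**Weights.** The aggregator recovers the radii from the identity $r_j=\min\{\tau_j,r_{j-1}/8\}$. When $r_j>0$, it computes $h_j=Q_j-1+\tau_j/r_j$. For $\ell\ge0$, it sets
$$
H(\ell)=\min\Big\{\frac m2,\ \max_{1\le j\le t:\ r_j>\ell}h_j\Big\},\qquad
w(\ell)=\big(m-e-2H(\ell)\big)_+ , \tag{3}
$$
where an empty maximum is $0$.

**Vote.** Write $\mu_i$, $H_i$ and $w_i$ for the quantities of block $i$. Block $i$ is *elected at scale $\ell$* if
$$
\sum_{j:\ \|\mu_j-\mu_i\|\le193\ell}w_j(\ell)>\frac12\sum_{j=1}^k w_j(\ell).
$$
Let $\lambda_i$ be the infimum of those $\ell\ge0$ for which block $i$ is elected at all scales at least $\ell$. It is finite, because all weights equal $m-e>0$ at large scales. The FVE $\widehat\theta$ is the average of the centers $\mu_i$ that minimize $\lambda_i$.

## 4. Computational Perspective

The sets $S$ need not be enumerated. Order the points by increasing distance from $\mu^0$ and fix a coordinate. For each $s\ge M$, take the $M$th largest value of that coordinate among the first $s$ points, and subtract $(4D_{m+1-s}-2R)_+$. The maximum over $s$ is the lower endpoint of $\bigcap_SW_S$ in that coordinate. The upper endpoint is found symmetrically. With a heap, the summary costs $O(pm\log m+tm)$ operations.

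Whether block $i$ is elected can change only at a reported radius or at a value $\|\mu_j-\mu_i\|/193$. Sweeping through these values computes $\widehat\theta$ in $O(k^2d\log(kd))$ operations.

## 5. Theoretical Properties

We first state the exact law. We then remove the equivariance assumption, compare with rank-based methods, and return to mean estimation. All proofs are in Appendix C.

### 5.1 The Optimal Breakdown Point

**Theorem 5.1 (Achievability).** *The FVE summary is continuous, piecewise linear and equivariant, and $\widehat\theta(sX+v)=s\widehat\theta(X)+v$ for all real $s\ne0$ and $v\in\mathbb R^p$. If fewer than $k(m-e)/2$ points of $X$ lie outside a box $I$, then*
$$
\operatorname{dist}(\widehat\theta(X),I)\le289\,|I| .
$$

**Theorem 5.2 (Converse).** *No $d$-number estimator with an equivariant summary resists $\lceil k/2\rceil(m-e)$ outliers.*

For even $k$, the two thresholds coincide.

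**Corollary 5.3 (Fibonacci law).** *Let $k$ be even. Among $d$-number estimators with equivariant summaries,*
$$
\max_\theta\mathrm{BP}(\theta)=\frac12-\frac1{2m}\left\lfloor\frac m{F_{d-p+4}-1}\right\rfloor .
$$
*In particular, the value $1/2$ is attainable if and only if $F_{d-p+4}\ge m+2$.*

The shortest summary that loses no robustness therefore has length $p+\log_\phi m+O(1)$, where $\phi$ is the golden ratio. The dimension enters only through the $p$ coordinates of the center.

### 5.2 Summaries Without Equivariance

**Theorem 5.4.** *Every $d$-number estimator satisfies*
$$
\mathrm{BP}(\theta)\le\frac12-\frac1{2m}\left\lfloor\frac m{F_{d-p+4}}\right\rfloor+\frac2k .
$$

So for many large blocks, equivariance affects neither the exponential rate of the gap to $1/2$ nor its leading constant.

### 5.3 Rank-Based and Monotone Estimators

A quantile sketch controls the rank of its output. This is a stronger requirement than resistance, and it is much more expensive.

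**Theorem 5.5.** *Let $p=1$, and let $\theta$ be a $d$-number estimator with an equivariant summary. If $X_{(b+1)}\le\theta(X)\le X_{(n-b)}$ for every sample, then*
$$
b<\lceil k/2\rceil\big(m-\lfloor m/(d+1)\rfloor\big).
$$
*The same bound holds if $\theta$ resists $b$ outliers, is location and scale equivariant, and is nondecreasing in each observation.*

### 5.4 Heavy-Tailed Regime

FVE is a location estimator and need not estimate the mean. It can, however, protect any mean estimator at an exponentially small statistical cost.

**Corollary 5.6.** *Let $p=1$, let $\nu$ be any estimator, and let $\nu_\Delta$ be its projection onto $[\widehat\theta-\Delta,\widehat\theta+\Delta]$. Then $\nu_\Delta$ resists every $b<k(m-e)/2$. If the observations are i.i.d. with mean $\mu^\star$ and $\mathbb E|X_1-\mu^\star|^{1+\epsilon}\le v$, and if $\Delta\ge579(8v)^{1/(1+\epsilon)}$, then*
$$
\mathbb P\big(|\nu_\Delta-\mu^\star|\le|\nu-\mu^\star|\big)\ge1-\exp(-n/32).
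$$

When $\nu$ is ARE or median-of-means, each block sends its usual estimate alongside the FVE summary.

## 6. Numerical Comparison

Table 1 evaluates the formulas for scalar data and even $k$.

**Table 1.** Breakdown points as $m\to\infty$, and the largest block size that allows breakdown point $1/2$.

| Numbers per block, $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Upper bound for rank-based methods | 1/4 | 1/3 | 3/8 | 2/5 | 5/12 | 3/7 | 7/16 |
| Optimum, attained by FVE | 1/4 | 3/8 | 3/7 | 11/24 | 19/40 | 16/33 | 53/108 |
| Largest $m$ with optimum $1/2$ | 1 | 3 | 6 | 11 | 19 | 32 | 53 |

A limiting breakdown point of 49% takes 7 numbers with FVE and at least 49 with a rank-based method. For blocks of 1000 points, breakdown point $1/2$ takes exactly 14 numbers, while a rank-based method needs 1000.

## 7. Conclusion

We determined how the breakdown point of a two-stage location estimator depends on the length of its block summaries. One Fibonacci recursion governs both the optimal summary and the optimal attack. The result concerns worst-case robustness: the constant 289 has not been optimized, the voting rule is not continuous, and we have not tested FVE empirically. The small gaps for odd $k$ and for non-equivariant summaries remain open.

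## Impact Statement

This is a theoretical study of aggregation under data corruption. It may help in assessing how easily a pipeline built on block summaries can be manipulated.

## A. Related Work

### A.1 Composed Robust Estimators

Rousseeuw & Bassett (1990) computed the breakdown point of iterated medians. The closest work to ours is that of Tang & Phillips (2016). They prove the product rule for a given pair of estimators, and they show that unbalanced quantiles can exceed the product. We instead optimize over both stages, subject to the summary length.

Li et al. (2026b) add a bounded correction to a median of robust block centers. This improves efficiency and leaves the breakdown point unchanged. Aaron et al. (2017) study the median of medians when outliers fall into blocks at random, a weaker adversary than ours.

### A.2 Summaries and Lower Bounds

Reporting a candidate together with a margin is the idea behind the majority algorithm of Boyer & Moore (1991). Agarwal et al. (2012) treat mergeable versions of such counters, as well as quantile summaries. Our weights (3) are margins that depend on the scale.

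Selecting a center by a majority ball goes back to Nemirovski & Yudin (1983); see also Hsu & Sabato (2016). Requiring success at all larger scales follows Lepski (1990). Counting real-valued messages under a regularity condition follows Abelson (1980). The use of the Borsuk–Ulam theorem against continuous encodings is standard for nonlinear widths (DeVore et al., 1989), and the bound (8) below is the classical Fibonacci bound for Stern's diatomic array. What we add is the encoding (2), the choice of center, and the sphere of multiscale blocks that matches them.

## B. Discussion on ARE and Its Robustness

Consider ARE with Barron's (2019) loss at shape $\alpha=1$ and a fixed scale $c$. Its block estimate is the unique root $z$ of $\sum_i\psi(x_i-z)=0$, where $\psi$ is odd, continuous and strictly increasing, with limits $\pm1/c$. This summary is continuous and equivariant.

Choose $g$ with $(\lfloor m/2\rfloor+1)\psi(g)>(\lceil m/2\rceil-1)/c$. If an interval $I$ holds a strict majority of a block, the root is within $g$ of $I$. Now let $k$ be even, and suppose that fewer than $(k/2)\lceil m/2\rceil$ observations lie outside $I$. Then more than $k/2$ blocks have a strict majority in $I$, so ARE is within $g$ of $I$.

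For $d=p=1$ we have $m-e=\lceil m/2\rceil$. By Theorem 5.2, this version of ARE has the optimal breakdown point among one-number estimators with equivariant summaries. Within that class, no change of loss or aggregator can raise it.

## C. Technical Proofs

### C.1 Basic Properties of the Summary

Fix a block $x$, and write $N=N_x$ and $G(r)=\#\{i:\|x_i-\mu^0\|\ge r\}$. A box that misses $\mu^0$ lies strictly on one side of it in some coordinate. Hence
$$
\mu^0\notin I\ \Longrightarrow\ N(I)\le m/2. \tag{4}
$$

If $D_{Q_j}\le r_{j-1}/8$, then $\tau_j=r_j$. Otherwise $\tau_j\ge r_j=r_{j-1}/8$. This proves the identity used to recover $r_j$.

Suppose $r_j>0$. The $Q_j$ farthest points are at distance at least $r_j$, and $h_j=Q_j+\sum_{i>Q_j}\min\{(D_i/r_j-1)_+,1\}$. Therefore
$$
\max\{Q_j,\,G(2r_j)\}\le h_j\le G(r_j). \tag{5}
$$

**Lemma C.1.** *Let $t\ge1$. The center $\mu$ is well defined, and:*

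1. *$\|\mu-\mu^0\|\le R$.*
2. *If all of a box $I$ lies within distance $R/2$ of $\mu^0$ and $N(I)\ge M$, then $\mu\in I$.*
3. *If $M>m/2$, then $\mu=\mu^0$.*

*Proof.* The case $M>m$ is trivial. If $\omega_S\ge R$, the enlargement is at least $2\omega_S$, so $W_S$ contains the cube of radius $\omega_S$ about $\mu^0$.

Take $S,S'$ with $\omega_S\ge\omega_{S'}$. If $\omega_S\ge R$, then $W_S$ contains the points indexed by $S'$. If $\omega_S<R$, both sets index points at distance less than $R$. Since $0<R\le r_{t-1}$, there are at most $m-Q_{t-1}<2M$ such points by (1), so $S\cap S'\ne\emptyset$. In both cases $W_S$ meets $W_{S'}$.

Every $W_S$ also meets the cube of radius $R$ about $\mu^0$. Pairwise intersecting boxes have a common point, because this holds for intervals in each coordinate. So $\bigcap_SW_S$ meets that cube, which gives existence and part 1.

For part 2, let $S$ index $M$ points of $I$. Its enlargement is zero, so $W_S\subset I$. For part 3, every $W_S$ contains $\mu^0$ by (4). ∎

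**Lemma C.2 (Count bounds).** *Let $I$ be a box with $|I|\le\ell$. Then $N(I)\le m-H(\ell)$. If also $\operatorname{dist}(\mu,I)>96\ell$, then $N(I)\le H(\ell)+e$.*

*Proof.* If $\mu^0\notin I$, the first claim follows from (4) and $H\le m/2$. If $\mu^0\in I$ and $r_j>\ell$, then the $G(r_j)\ge h_j$ points at distance at least $r_j$ lie outside $I$. This proves the first claim.

For $t=0$, the second claim follows from (4), because $e=\lfloor m/2\rfloor$. Let $t\ge1$ and $\omega=\max_{z\in I}\|z-\mu^0\|$. Lemma C.1(1) gives $96\ell<\omega+R$.

**Case 1: $\omega\le R/2$.** Then $96\ell<12r_t$, so $r_t>\ell$ and $H(\ell)\ge\min\{m/2,Q_t\}$. Since $\mu\notin I$, Lemma C.1(2) gives $N(I)\le M-1=Q_t+e$. We also have $N(I)\le m/2$. This is immediate if $M\le m/2$, and otherwise it follows from Lemma C.1(3) and (4). The two bounds give the claim.

**Case 2: $\omega>R/2$.** Put $\rho=\omega/2>0$. Then
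$$
\ell<\rho/16,\qquad r_t<\rho/2 .
$$
Every point of $I$ is at distance between $\rho$ and $2\rho$ from $\mu^0$, so $N(I)\le m/2$. Suppose that $N(I)>H(\ell)+e$. Then $H(\ell)<m/2$, so $H(\ell)\ge h_j$ for every $j\ge1$ with $r_j>\ell$. By (5) and integrality,
$$
r_j>\ell\ \Longrightarrow\ N(I)\ge Q_j+a\qquad(0\le j\le t). \tag{6}
$$
For $j=0$, this just uses $N(I)>e$.

Let $j\ge1$ be the first index with $r_j<4\rho$. At least $Q_{j-1}$ points are at distance at least $4\rho$, and none of them is in $I$. Thus
$$
G(\rho)\ge Q_{j-1}+N(I). \tag{7}
$$

Apply (6) at index $j-1$. Then (7) and (1) give $G(\rho)\ge2Q_{j-1}+a\ge Q_j$. Hence $D_{Q_j}\ge\rho$, and so $r_j\ge\rho/2$. In particular, $j<t$ and $r_j>\ell$.

Now apply (6) at index $j$. This gives $G(\rho)\ge Q_{j-1}+Q_j+a=Q_{j+1}$. Hence $D_{Q_{j+1}}\ge\rho>r_j/8$, and
$$
r_{j+1}=r_j/8\in[\rho/16,\ \rho/2).
$$
Thus $r_{j+1}>\ell$, and (5) yields
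$$
N(I)\le G(\rho)\le G(2r_{j+1})\le h_{j+1}\le H(\ell),
$$
a contradiction. ∎

### C.2 Proof of Theorem 5.1

The summary is built from linear functions by finitely many sums, maxima and minima, so it is continuous and piecewise linear. Under $x\mapsto sx+v$, the center becomes $s\mu+v$. The numbers $r_j$, $\tau_j$ and $\lambda_i$ are multiplied by $|s|$, and $h_j$ is unchanged. This proves both equivariance claims.

Let $N_X(I)>k(m+e)/2$. For $\ell\ge|I|$, define
$$
P(\ell)=\{j:\operatorname{dist}(\mu_j,I)\le96\ell\}.
$$
By Lemma C.2, every block satisfies
$$
2N_{B_j}(I)-(m+e)\le m-e-2H_j(\ell)\le w_j(\ell).
$$
For $j\notin P(\ell)$, both bounds of that lemma apply, and they give
$$
2N_{B_j}(I)-(m+e)\le-|m-e-2H_j(\ell)|\le-w_j(\ell).
$$
The left sides have a positive sum over all blocks. Hence $P(\ell)$ carries a strict majority of the weight at scale $\ell$, and in particular it is nonempty.

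Pick $i\in P(|I|)$. For $\ell\ge|I|$ and $j\in P(\ell)$, we have $\|\mu_i-\mu_j\|\le96\ell+\ell+96\ell=193\ell$. So block $i$ is elected at all these scales, and $\lambda_i\le|I|$.

Any minimizer $i^*$ is therefore elected at every $\ell>|I|$. The majority that elects it must meet $P(\ell)$, so $\operatorname{dist}(\mu_{i^*},I)\le(193+96)\ell$. Let $\ell\downarrow|I|$. The distance to a box is a convex function, so the bound also holds for the average of the minimizers. ∎

### C.3 A Collision Lemma

We use the following form of the Borsuk–Ulam theorem (Borsuk, 1933). For every continuous map $f$ from the boundary of $[-1,1]^{d+1}$ to $\mathbb R^d$, there is a point $s$ with $f(s)=f(-s)$.

Suppose that $\theta$ resists $b$ outliers with function $\varphi$. Call two boxes $I,I'$ *separated* if $\operatorname{dist}(I,I')>\varphi(|I|)+\varphi(|I'|)$. Definition 2.1 implies:

**(★)** If $I,I'$ are separated, no two samples $X,Y$ with the same list of summaries satisfy both $N_X(I)\ge n-b$ and $N_Y(I')\ge n-b$.

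Put $J=t+1$, and choose $L>\varphi(0)$. Set $\ell_J=2L$ and $\ell_{j-1}=2\ell_j+2\varphi(\ell_j)+1$. Start with a cube $V_0$ of side $\ell_0$. For $j=1,\dots,J$, the cube $V_{j-1}$ contains two separated cubes of side $\ell_j$ at opposite corners. Name them $U_j$ and $V_j$, in either order.

**Lemma C.3.** *Let $T:(\mathbb R^p)^m\to\mathbb R^{d}$ be continuous, and let $q\ge0$ be an integer with $q(F_{t+4}-1)\le m$. There are blocks $x,y$ with $T(x)=T(y)$ for which one of the following holds.*

*(i) For some $j\in\{1,\dots,J\}$ and some integer $g\ge0$ with $q+2g\le m$,*
$$
N_x(U_j)\ge q+g,\qquad N_y(V_j)\ge m-g .
$$

*(ii) For two separated points $z,z'$,*
$$
N_x(\{z\})+N_y(\{z'\})\ge2m-q(F_{t+4}-2).
$$

*Proof.* **Step 1 (integer masses).** For $\sigma\in\{-1,0,1\}^J$, define $A_0(\sigma)=0$ and
$$
A_j(\sigma)=A_{j-1}(\sigma)+\mathbf 1\{\sigma_j=1\}\big(q+A_{j-1}(-\sigma)\big).
$$
Informally, a block that uses level $j$ places there $q$ more points than the other block has placed on all earlier levels.

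Clearly $A_j$ is nondecreasing in $j$. By induction, $A_j(\sigma)$ does not decrease when zero entries of $\sigma$ are replaced by signs.

The pair $(A_j(\sigma)+q,\ A_j(-\sigma)+q)$ starts at $(q,q)$. Each step either leaves it unchanged or replaces one entry by the sum of both. So the new maximum is at most the old sum, and the new sum is at most the old sum plus the old maximum. By induction,
$$
A_j(\sigma)\le q(F_{j+2}-1),\qquad A_j(\sigma)+A_j(-\sigma)\le q(F_{j+3}-2). \tag{8}
$$
In particular, $A_j(\sigma)\le m$ for $j\le J$.

**Step 2 (continuous interpolation).** For $s\in[-1,1]^J$ and $\delta>0$, let $\sigma^\delta(s)$ have entries $\operatorname{sign}(s_i)\mathbf 1\{|s_i|\ge\delta\}$. Define $C_0=0$ and
$$
C_j(s)=\max\Big\{C_{j-1}(s),\ \ (s_j)_+\,2^j\int_{2^{-j}}^{2^{1-j}}A_j(\sigma^\delta(s))\,d\delta\Big\}.
$$
These functions are continuous by bounded convergence. The two monotonicity properties of Step 1 give
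$$
C_j(s)\le A_j\big(\sigma^{2^{-j}}(s)\big)\qquad(0\le j\le J). \tag{9}
$$

Pick $z_j\in U_j$, and write $V_J=z_*+[-L,L]^p$. For $(s,u)\in[-1,1]^J\times[-1,1]^p$, define a step function on $(0,m]$ by
$$
f(\xi)=\begin{cases}z_j,& C_{j-1}(s)<\xi\le C_j(s),\\ z_*+Lu,&\xi>C_J(s).\end{cases}
$$
Let $x(s,u)$ be the block whose $i$th point is $\int_{i-1}^if(\xi)\,d\xi$. It depends continuously on $(s,u)$.

**Step 3 (an antipodal pair).** Since $J+p=d+1$, the Borsuk–Ulam theorem gives a boundary point $(s,u)$ such that $x=x(s,u)$ and $y=x(-s,-u)$ have the same summary.

Suppose first that $|s_j|=1$ for some $j$. After exchanging $x$ and $y$ if necessary, $s_j=1$. Put $\sigma=\sigma^{2^{1-j}}(s)$ and $g=A_{j-1}(-\sigma)$. Then $\sigma_j=1$, and (9) and monotonicity give
$$
C_{j-1}(s)\le A_{j-1}(\sigma),\qquad C_j(s)\ge A_j(\sigma)=A_{j-1}(\sigma)+q+g .
$$
Both bounds are integers in $[0,m]$, so at least $q+g$ points of $x$ equal $z_j$.

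For the other block, $C_j(-s)=C_{j-1}(-s)\le g$ by (9). Thus every $y_i$ with $i>g$ is a convex combination of $z_{j+1},\dots,z_J$ and $z_*-Lu$, all of which lie in $V_j$. Finally, (8) gives $q+2g\le q(2F_{t+2}-1)\le m$. This proves (i).

Otherwise $\|u\|=1$. The points $z=z_*+Lu$ and $z'=z_*-Lu$ are at distance $2L$, so they are separated. Put $\sigma=\sigma^{2^{-J}}(s)$. By (9), at least $m-A_J(\sigma)$ points of $x$ equal $z$, and at least $m-A_J(-\sigma)$ points of $y$ equal $z'$. Now (8) gives (ii). ∎

### C.4 Proof of Theorem 5.2

Suppose that $\theta$ resists $b=\lceil k/2\rceil(m-e)$ outliers, and apply Lemma C.3 with $q=e$. In either case we obtain separated cubes $I,I'$ of equal side, possibly zero, with
$$
T(x)=T(y),\qquad \big(m-N_x(I)\big)+\big(m-N_y(I')\big)\le m-e .
$$
Choose $v$ so that $z\mapsto v-z$ exchanges $I$ and $I'$. Form two samples of $k$ blocks by alternation:
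$$
X=(x,\ v-y,\ x,\ v-y,\dots),\qquad Y=(y,\ v-x,\ y,\ v-x,\dots). \tag{10}
$$
By equivariance, they have the same list of summaries. Each successive pair of blocks of $X$, and a final unpaired block if there is one, has at most $m-e$ points outside $I$. The same holds for $Y$ and $I'$. This contradicts (★). ∎

### C.5 Proof of Theorem 5.4

Suppose that $\theta$ resists $b$ outliers. Put $\beta=b/n-1/k$, $q=\lfloor m/F_{t+4}\rfloor$ and $\eta=q/m$. It suffices to prove $\beta<(1-\eta)/2$, since we may then take $b=b^*-1$ and use $1/n\le1/k$.

**Step 1 (a separating line).** For separated boxes $I,I'$, consider the finite set
$$
K=\Big\{\Big(1-\frac{N_x(I)}m,\ 1-\frac{N_y(I')}m\Big):T(x)=T(y)\Big\}\subset[0,1]^2 .
$$
We claim that its convex hull misses the quadrant $(-\infty,\beta]^2$. Otherwise, moving in direction $(-1,-1)$ to the boundary of the hull gives a convex combination of two points of $K$ in that quadrant. Rounding its weights to multiples of $1/k$ changes each coordinate by at most $1/k$. Using the two corresponding pairs of blocks in these proportions produces samples that violate (★).

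By strict separation, there is $\gamma\in[0,1]$ with
$$
\gamma c_1+(1-\gamma)c_2>\beta\qquad\text{for all }(c_1,c_2)\in K. \tag{11}
$$
Taking $x=y$ constant shows that $(0,1),(1,0)\in K$. Hence $\max\{\gamma,1-\gamma\}<1-\beta$.

Exchanging $I$ and $I'$ replaces $\gamma$ by $1-\gamma$. We may therefore name the cubes of Section C.3, successively for $j=1,\dots,J$, so that $\gamma\le1/2$ for every ordered pair $(U_j,V_j)$.

**Step 2 (the collision).** Apply Lemma C.3. In case (i) we have $m-q-g\ge g$ and $\gamma\le1/2$, so (11) gives
$$
\beta<\gamma\,\frac{m-q-g}m+(1-\gamma)\frac gm\le\frac{1-\eta}2 .
$$
In case (ii), $c_1+c_2\le q(F_{t+4}-2)/m\le1-2\eta$. Then (11) gives $\beta<(1-\beta)(1-2\eta)$, and so
$$
\beta<\frac{1-2\eta}{2(1-\eta)}\le\frac{1-\eta}2 .
$$
This completes the proof. ∎

### C.6 Proof of Theorem 5.5

Let $g=\lfloor m/(d+1)\rfloor$. For $s$ on the boundary of $[-1,1]^{d+1}$, let $x(s)$ have $g$ points at $3j+s_j$ for each $j=1,\dots,d+1$, and all remaining points at $0$. The Borsuk–Ulam theorem gives blocks $x=x(s)$ and $y=x(-s)$ with equal summaries, and we may assume $s_j=1$ for some $j$. Then
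$$
N_x\big([3j+1,\infty)\big)+N_y\big((-\infty,3j-1]\big)=m+g .
$$
Form the samples (10) with $v=6j$. If $b\ge\lceil k/2\rceil(m-g)$, the rank condition forces $\theta(X)\ge3j+1$ and $\theta(Y)\le3j-1$. This is impossible, because the summaries agree.

For the second statement, we verify the rank condition. Let $X'$ be obtained by raising the $n-b$ smallest observations to $z=X_{(n-b)}$. Resistance gives $|\theta(X')-z|\le\varphi(0)$, and the same bound holds after any dilation of $X'$ about $z$. Equivariance then forces $\theta(X')=z$, and monotonicity gives $\theta(X)\le z$. The lower bound is symmetric. ∎

### C.7 Proof of Corollary 5.6

Resistance holds with $\varphi(\ell)=289\ell+\Delta$ by Theorem 5.1. Put $r=(8v)^{1/(1+\epsilon)}$ and $I=[\mu^\star-r,\mu^\star+r]$. By Markov's inequality, each observation falls outside $I$ with probability at most $1/8$. By Hoeffding's inequality, fewer than $n/4$ do so with probability at least $1-\exp(-n/32)$.

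Since $e\le m/2$, we have $n/4\le k(m-e)/2$. On this event, Theorem 5.1 gives $|\widehat\theta-\mu^\star|\le r+289\cdot2r\le\Delta$. The interval $[\widehat\theta-\Delta,\widehat\theta+\Delta]$ then contains $\mu^\star$, so projecting $\nu$ onto it cannot increase the error. ∎
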